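\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\diag}{diag}

\title{\emph{Irregular} Performance Can Force Cantor Sets of Switchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a bounded optimal control can be forced to be discontinuous on a set of positive measure when the control weight is singular. First, we construct linear--quadratic problems with constant coefficients and box constraints on the control for which, at a suitable initial state, every optimal control is discontinuous on a Cantor set of nearly full measure. The weights $Q$, $R$ and $H$ are positive semi-definite, and a cross term makes the cost nonconvex. Second, we construct one single-input bilinear system, with $Q,H\ge0$ and $R=0$, that has the following property: every nonempty nowhere dense compact subset of the horizon is exactly the discontinuity set of the unique optimal control for some initial state. The same holds for the time-optimal controls of one polynomial single-input system on $\RR^{33}$. Hence the nowhere dense exceptional set in Sussmann's regularity theorem for analytic systems cannot be required to be countable or of measure zero. This gives a negative answer to a question of Agrachev.
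\end{abstract}

\section{Introduction}\label{s1}

Quadratic performance indices have been central to control design since the work of Kalman~\cite{Kalman}, in part because their optimal controls are simple. If the control weight is positive definite, the maximum principle expresses the control as a Lipschitz function of the state and costate. This remains true when the control is restricted to a box, so the optimal control never jumps.

With a singular weight, the equilibrium condition need not determine the control. Zhang and Xu~\cite{ZhangXu} call such a performance index \emph{irregular}. They treat the unconstrained linear--quadratic (LQ) problem in two layers. The first layer leaves part of the control free, and the second uses this freedom to meet a terminal constraint. The applications that motivate them, such as rocket steering, also impose bounds on the control. The optimal control may then switch infinitely often, and a basic question is how large its set of switching times can be.

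Three lines of work bear on this question. The first studies chattering. Fuller~\cite{Fuller} found a singular LQ problem whose switching times accumulate. The phenomenon was developed in~\cite{Kupka,ZB}, and in~\cite{Robbins,Wang} for state constraints. Zelikin, Lokutsievskiy and Hildebrand~\cite{ZLH} found a chaotic optimal synthesis for an LQ problem with control in a triangle. Their Cantor-like set lies in the phase space, not on the time axis.

The second line seeks general regularity theorems for
\begin{equation}\label{affine}
\dot\xi=f_0(\xi)+uf_1(\xi),\qquad |u|\le1 .
\end{equation}
Sussmann~\cite{Sussmann} showed that any measurable control is time-optimal for some smooth pair $(f_0,f_1)$. For real-analytic pairs, he proved that every possible transfer between two points can be made by a control that is analytic on an open dense set of times. Boarotto and Sigalotti~\cite{BS} proved that, for generic smooth pairs, time-optimal controls are smooth outside a countable set. For analytic pairs, Agrachev~\cite{Agrachev} asked whether one can always choose a time-optimal control with at most countably many switching points, and noted that even a set of positive measure had not been excluded.

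The third line provides examples with large sets of discontinuities. Silin~\cite{Silin} obtained sets of positive measure in linear time-optimal problems with general convex control sets. This cannot happen in those problems when the control set is a box. Milyutin~\cite{Milyutin} gave a problem with extremals that have a continuum of discontinuities. The existence of such extremals does not by itself exclude a more regular optimal control. To our knowledge, it has remained open whether analytic data and a box constraint can force uncountably many switchings.

We show that they can, for two classes of problems close to that of~\cite{ZhangXu}. Theorem~\ref{th1} keeps the system linear and allows a cross term in the cost. For suitable data, every optimal control is then discontinuous on a Cantor set of nearly full measure. Theorem~\ref{th2} keeps the cost of~\cite{ZhangXu}, with $R=0$, and allows a bilinear system with one input. A single such problem realizes every nonempty nowhere dense compact set as the discontinuity set of a unique optimal control. By Sussmann's theorem, no compact set with interior points can be realized. Corollary~\ref{cor} answers both parts of Agrachev's question.

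Both constructions use the two layers of~\cite{ZhangXu} as a design principle. The running cost allows the system to rest or to make certain short excursions, and the terminal constraint forces infinitely many of these excursions. Two further ideas come from the theory of algebraic differential equations. Gluing flat bumps into solutions of one such equation is due to Rubel~\cite{Rubel}. Storing information in the rational approximations of a real parameter goes back to~\cite{BBV}; see also~\cite{Bosh}. The main work here is to determine \emph{all} motions of zero running cost, so that no regular control can compete.

Section~\ref{s2} formulates the two problems, and Sections~\ref{s3} and~\ref{s4} give the constructions and results. Section~\ref{s5} concludes. The main proofs are in the Appendices.

Our notation is as follows. A prime denotes transposition, $\one$ is a column of ones, $s^+=\max(s,0)$, and $D=d/dt$. For a symmetric matrix, $M\ge0$ and $M>0$ refer to definiteness. A Cantor set is a nonempty compact nowhere dense set without isolated points. For a bounded measurable $u:[0,1]\to\RR^m$, put
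\[
\osc(u,t)=\inf_{h>0}\ \max_i\Big(\operatorname*{ess\,sup}_{|s-t|<h}u_i(s)-\operatorname*{ess\,inf}_{|s-t|<h}u_i(s)\Big).
\]
If $\osc(u,t)>0$, then no function equal to $u$ almost everywhere is continuous at $t$.

\section{Problem Formulation}\label{s2}

Let $U\subset\RR^m$ be a box, that is, a product of compact intervals. An admissible control is a measurable function $u:[0,1]\to U$. We consider the linear system
\begin{equation}\label{lin}
\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0\in\RR^n,
\end{equation}
with the cost
\begin{equation}\label{cost}
J(x_0;u)=\int_0^1\big[x'Qx+2u'Sx+u'Ru\big]dt+x'(1)Hx(1).
\end{equation}
All matrices are constant, and $Q,R,H\ge0$. We do not require the integrand to be jointly convex in $(x,u)$.

\medskip\noindent\textbf{Problem 1:} Minimize \eqref{cost} subject to \eqref{lin} over the admissible controls.

\medskip
The second problem has a scalar input, which enters bilinearly:
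\begin{equation}\label{bilin}
\dot x(t)=Ax(t)+u(t)Nx(t),\qquad x(0)=x_0,\qquad U=[-1,1].
\end{equation}

\noindent\textbf{Problem 2:} Minimize \eqref{cost}, with $S=0$ and $R=0$, subject to \eqref{bilin}.

\medskip
Both problems always have a solution. Indeed, the admissible controls form a weak-$*$ compact set, the states converge uniformly along weak-$*$ convergent sequences of controls, and $R\ge0$ makes $J$ lower semicontinuous. We ask whether \emph{some} optimal control must have a small set of discontinuities.

Without control bounds, substituting $Px$ for the costate in Problem~1 gives the equilibrium condition $Ru+(B'P+S)x=0$. Following~\cite{ZhangXu}, where $S=0$, we speak of irregularity when
\begin{equation}\label{irr}
\Range(B'P+S)\not\subseteq\Range(R).
\end{equation}

\begin{remark}
When the control is bounded, a terminal constraint can remove all the freedom left by the running cost. Take $\dot x=u$, $|u|\le1$ and $J=x(1)^2$. For $|x_0|<1$ there are many optimal controls. For $x_0=-1$, the constraint $x(1)=0$ requires $\int_0^1u\,dt$ to take its largest value, and only $u\equiv1$ remains. Our initial states are chosen in the same way: the terminal constraint will hold exactly when a linear functional is maximal among the motions of zero running cost.
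\end{remark}

\section{Solution to Problem 1}\label{s3}

We begin with the regular case, which is standard.

\begin{proposition}\label{reg}
If $R>0$, every optimal control of Problem~1 agrees almost everywhere with a Lipschitz function.
\end{proposition}
\noindent\emph{Proof.} Let $\dot p=-(A'p+Qx+S'u)$ and $p(1)=Hx(1)$. The first-order condition says that $u(t)$ is the projection of $-R^{-1}(B'p(t)+Sx(t))$ onto $U$ in the norm defined by $R$. This projection is Lipschitz, and so are $x$ and $p$. \hfill$\square$

\medskip
For the irregular case we use a network of six \emph{registers}, with contents $r_1,r_6\in\RR$ and $r_2,\dots,r_5\in\RR^5$. Fix a rational number $\delta\in(0,1/12)$. For $c,\eta\in[0,1]$, let
\[
\beta(c,\eta)=\tfrac12\big[(1-c)^2,\ 2c(1-c),\ c^2,\ \eta,\ 1-\eta\big]'.
\]
The network has seven inner edges, where $ij$ denotes the edge from register $i$ to register $j$. They carry the matrices
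\[
M_{12}=\beta(\tfrac12,\delta^2),\qquad M_{35}=M_{45}=M_{52}=I,\qquad M_{26}=\one',
\]
\[
M_{23}=\diag\left(\begin{bmatrix}1&\frac12&\frac14\\[2pt]0&\frac12&\frac12\\[2pt]0&0&\frac14\end{bmatrix},\begin{bmatrix}\frac1{16}&0\\[2pt]\frac{15}{16}&1\end{bmatrix}\right),\qquad
M_{24}=\diag\left(\begin{bmatrix}\frac14&0&0\\[2pt]\frac12&\frac12&0\\[2pt]\frac14&\frac12&1\end{bmatrix},\begin{bmatrix}\frac1{16}&0\\[2pt]\frac{15}{16}&1\end{bmatrix}\right).
\]
All these matrices have nonnegative entries and column sums equal to one, and
\begin{equation}\label{maps}
M_{23}\beta(c,\eta)=\beta\Big(\frac c2,\frac\eta{16}\Big),\qquad M_{24}\beta(c,\eta)=\beta\Big(\frac{1+c}2,\frac\eta{16}\Big).
\end{equation}
There are also two outer edges. The edge ``in'' enters register 1, with $M_{\rm in}=1$, and the edge ``out'' leaves register 6.

Each edge $e$ has a rate $\nu_e$, whose dimension is that of the register it leaves; $\nu_{\rm in}$ is scalar. The dynamics are
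\begin{equation}\label{net}
\dot r_i=\sum_{e\text{ enters }i}M_e\nu_e-\sum_{e\text{ leaves }i}\nu_e .
\end{equation}
Thus $r\in\RR^{22}$ and $\nu\in\RR^{33}$. The \emph{mass} $\mu=\sum_i\one'r_i$ satisfies $\dot\mu=\nu_{\rm in}-\nu_{\rm out}$. We call an edge \emph{active} when $\nu_e\ne0$, and a register \emph{empty} when $r_i=0$.

Let $\mathcal Z$ be the set of solutions $(r,\nu)$ of \eqref{net} on $[0,1]$ that vanish at $t=0$ and $t=1$, for which each coordinate of $\nu$ is 1-Lipschitz, and which satisfy the following conditions at all times:
\begin{enumerate}
\item[(C1)] all coordinates of $r$ and $\nu$ are nonnegative;
\item[(C2)] at most one edge is active;
\item[(C3)] if an edge is active, every register not on that edge is empty.
\end{enumerate}
An \emph{excursion} is a connected component of $\{t:\mu(t)>0\}$. For $k\ge0$, put
\[
\mathcal D_k=\{(2j+1)2^{-k-1}:0\le j<2^k\},\qquad \eta_k=\delta^216^{-k}.
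\]
The first lemma describes the first layer.

\begin{lemma}\label{l1}
Let $(r,\nu)\in\mathcal Z$. Then $\nu(t)=0$ whenever $\mu(t)=0$. For each excursion $(t_0,t_3)$ there are times $t_0<t_1<t_2<t_3$ and numbers $\bar\mu>0$, $k\ge0$, $c\in\mathcal D_k$ such that:
\begin{enumerate}
\item On $(t_0,t_1]$, only $r_1$ and $\nu_{\rm in}$ can be nonzero. On $[t_2,t_3)$, only $r_6$ and $\nu_{\rm out}$ can be nonzero. Also, $\nu(t_1)=\nu(t_2)=0$.
\item On $[t_1,t_2]$ we have $\mu=\bar\mu$, and $\int_{t_1}^{t_2}\nu_{26}\,dt=\bar\mu\,\beta(c,\eta_k)$.
\end{enumerate}
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{aA}.

\medskip
For the second layer, let $g(t)=2[-t^2,\ t(1-t),\ -(1-t)^2,\ 1,\ 0]'$. Each coordinate of $g$ is 4-Lipschitz on $[0,1]$, and
\begin{equation}\label{gb}
g(t)'\beta(c,\eta)=\eta-(t-c)^2 .
\end{equation}
Define the \emph{gain} $G$ and an open set $W$ by
\begin{equation}\label{gain}
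G(r,\nu)=\int_0^1\big[g(t)'\nu_{26}(t)-5\mu(t)\big]dt,\qquad
W=\bigcup_{k\ge0}\ \bigcup_{c\in\mathcal D_k}\big(c-3\sqrt{\eta_k},\,c+3\sqrt{\eta_k}\big).
\end{equation}
The set $W$ is dense in $[0,1]$, and its measure is at most $\sum_k2^k\cdot6\delta4^{-k}=12\delta$.

\begin{lemma}\label{l2}
The gain attains its maximum $G^*$ on $\mathcal Z$. Every maximizer has the following properties.
\begin{enumerate}
\item The mass does not vanish identically on any open interval.
\item On each excursion, some coordinate of $\dot\nu$ has $L^\infty$ norm equal to one.
\item Every excursion is contained in $W$.
\end{enumerate}
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{aB}.

\medskip
Conditions (C1)--(C3) are complementarity conditions, and a quadratic cost with singular $R$ can enforce them. This leads to our first main result.

\begin{theorem}\label{th1}
For every $\varepsilon\in(0,1)$ there are rational matrices $A,B,S$ and $Q,R,H\ge0$ with $n=58$, a box $U$, an initial state $x_0$, and a Cantor set $K\subset[0,1]$ of measure greater than $1-\varepsilon$ such that:
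\begin{enumerate}
\item Condition \eqref{irr} holds for every matrix $P$.
\item The optimal cost of Problem~1 is zero.
\item Every optimal control satisfies $\osc(u,t)\ge1$ for all $t\in K$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{aC}.

\begin{remark}
No optimal control in Theorem~\ref{th1} is Riemann integrable, even after a change on a null set. If $R$ is replaced by $R+\gamma I$ with any $\gamma>0$, all optimal controls become Lipschitz by Proposition~\ref{reg}. Our cost is nonnegative on admissible controls but is not convex, and the theorem makes no claim about convex costs.
\end{remark}

\section{Solution to Problem 2}\label{s4}

With a single input, the position and length of an excursion must be encoded in the derivatives of one scalar function. We use the chain of integrators $y^{(29)}=u$, and we set $\kappa=29-\frac12$.

\subsection{The First Layer}

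The excursions will have the form
\begin{equation}\label{bump}
\psi(t)=\big((t-a)(b-t)\big)^{\kappa}\,\frac{\sin\omega(t-c)}{t-c}\quad\text{on }(a,b),\qquad \psi=0\quad\text{elsewhere}.
\end{equation}
Their parameters are tied to a number $\theta$ by the relations
\begin{equation}\label{rel}
\omega^2(b-a)^3=1,\qquad c=a+\theta(b-a)-(1+a)(b-a)^3 .
\end{equation}

To eliminate the parameters, we let $a,b,c,\omega^2$ range over the complex projective line. Write them as $a_1/a_0$, $b_1/b_0$, $c_1/c_0$, $w_1/w_0$, and put $\Delta=a_0b_1-a_1b_0$. Let $\Pi_\theta\subset(\mathbb{CP}^1)^4$ be defined by the homogeneous form of \eqref{rel}:
\begin{equation}\label{hom}
w_1\Delta^3=w_0a_0^3b_0^3,\qquad
c_1a_0^4b_0^3=c_0\big(a_1a_0^3b_0^3+\theta a_0^3b_0^2\Delta-(a_0+a_1)\Delta^3\big).
\end{equation}
If $a$ and $b$ are finite and distinct, then \eqref{hom} forces $c$ and $\omega^2$ to be finite and to satisfy \eqref{rel}.

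For $p\in\Pi_\theta$, define polynomials in $t$ by
\[
\rho=(a_0t-a_1)(b_0t-b_1),\qquad \sigma=c_0t-c_1,\qquad \gamma=\rho\sigma,\qquad h=\kappa\dot\rho\sigma-\rho\dot\sigma,
\]
and a differential operator by
\begin{equation}\label{Lp}
L_p=w_0\big[\gamma^2D^2-2\gamma hD+h^2-\dot h\gamma+h\dot\gamma\big]+w_1\gamma^2
=\gamma^2\big[w_0(D-h/\gamma)^2+w_1\big].
\end{equation}
The polynomial $\gamma$ is never identically zero, and the coefficients of $L_p$ have degree at most six in $t$. If $w_0\ne0$, then on any interval without zeros of $\gamma$ the solutions of $L_py=0$ are
\begin{equation}\label{sol}
y=\rho^\kappa T/\sigma,\qquad \ddot T+\omega^2T=0 ,
\end{equation}
for any fixed branch of $\rho^\kappa$.

Let $V\subset\mathbb C^{31}$ be the set of all $(\theta,t,y_0,\dots,y_{28})$ for which some $p\in\Pi_\theta$ satisfies
\begin{equation}\label{jets}
(D^iL_py)(t)=0,\qquad 0\le i\le26,
\end{equation}
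when each $y^{(j)}(t)$ is replaced by $y_j$. Equations \eqref{hom} and \eqref{jets} have rational coefficients and are homogeneous in each of the four pairs of projective coordinates. The main theorem of elimination theory states that projection along projective factors takes algebraic sets to algebraic sets, with equations over the same field~\cite[Chapter~8]{CLO}. Hence $V$ is the common zero set of finitely many rational polynomials $F_i$. We put
\begin{equation}\label{F}
F=\sum_iF_i^2 .
\end{equation}
Note that $F(\theta,t,0,\dots,0)=0$, because $\Pi_\theta$ is nonempty.

Now fix $\theta\in(\frac13,\frac12)$. To integers $j$ and $q\ge1$ we associate
\begin{equation}\label{par}
a=(\pi q)^4\Big(\theta-\frac jq\Big)-1,\qquad b=a+(\pi q)^{-2},\qquad c=a+\frac jq(b-a),\qquad \omega=(\pi q)^3 .
\end{equation}
These numbers satisfy \eqref{rel}. We say that $(j,q)$ is \emph{allowed} if $[a,b]\subset[0,1]$, and we then write $\psi_{j,q}$ for the function \eqref{bump}. The sine in \eqref{bump} vanishes at $a$ and $b$. Thus $\psi_{j,q}$ vanishes there to order $29+\frac12$ and belongs to $C^{29}[0,1]$.

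\begin{lemma}\label{l3}
Let $\theta\in(\frac13,\frac12)$. Let $y\in C^{28}[0,1]$ be real, with $y^{(28)}$ Lipschitz and $y=\dot y=0$ at $t=0$ and $t=1$. Suppose that
\[
F\big(\theta,t,y(t),\dots,y^{(28)}(t)\big)=0,\qquad 0\le t\le1 .
\]
Then each component of $\{t:(y(t),\dot y(t))\ne0\}$ is the interval $(a,b)$ of an allowed pair $(j,q)$, and on it $y$ is a constant multiple of $\psi_{j,q}$.
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{aD}.

\subsection{The Second Layer}

By \eqref{par}, the allowed pairs come from very good rational approximations of $\theta$. We can therefore prescribe the positions of the excursions through the continued fraction of $\theta$.

\begin{lemma}\label{l4}
Let $O_1,O_2,\dots$ be disjoint nonempty open subintervals of $(0,1)$. There is a $\theta\in(\frac13,\frac12)$ whose allowed pairs can be listed as $(j_i,q_i)$, $i\ge1$, so that $\psi_{j_i,q_i}$ is supported in $O_i$ and has positive integral.
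\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{aE}.

\medskip
A terminal constraint on $\int_0^1y\,dt$ now forces every allowed excursion to be made at full amplitude.

\begin{theorem}\label{th2}
There are rational matrices $A,N$ and $Q,H\ge0$ with the following property. For every nonempty nowhere dense compact set $K\subset[0,1]$, there is an initial state $x_0$ such that:
\begin{enumerate}
\item Problem~2 has a unique optimal control $u^*$, up to null sets, and the optimal cost is zero.
\item The control $u^*$ is continuous at every point of $[0,1]\setminus K$.
\item For every $t\in K$, we have $\osc(u^*,t)\ge1$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{aF}.

\begin{corollary}\label{cor}
There are a polynomial vector field $f_0$ and a constant vector field $f_1$ on $\RR^{33}$ with the following property. For every nonempty nowhere dense compact set $K\subset[0,1]$, there are two points for which the minimum transfer time of \eqref{affine} is one, the time-optimal control is unique, and this control has properties 2 and 3 of Theorem~\ref{th2}. In particular, its set of switching times can be uncountable and can have measure arbitrarily close to one.
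\end{corollary}
\noindent\emph{Proof.} Use the system \eqref{chain} of Appendix~\ref{aF} with one more equation, $\dot z=F(\theta,\tau,y_0,\dots,y_{28})$. Start at the initial state chosen there, with $z=0$. Take as target the point with the same $\theta$, with $\tau=1$, and with all other coordinates zero. Since $\dot\tau=1$, every transfer takes time one. A control makes the transfer exactly when its cost \eqref{cost2} is zero, and $u^*$ is the only such control. \hfill$\square$

\begin{remark}
The assumption that $K$ is nowhere dense is necessary. Adjoin the time and the running cost to the state of Problem~2. Sussmann's theorem~\cite{Sussmann} then shows that a unique optimal control is analytic on an open dense set. Using a clock and a sum of squares to single out one trajectory is also the device behind his smooth examples. There the control is built into the smooth vector fields. Here the vector fields are fixed polynomials, and only the endpoints depend on $K$.
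\end{remark}

\section{Conclusions}\label{s5}

A singular control weight, combined with control bounds, can force discontinuities on a set of positive measure. This happens in constant-coefficient LQ problems with a nonconvex cost. For one bilinear problem with a single input, every nonempty nowhere dense compact set occurs. Consequently, analyticity of a control system does not guarantee a time-optimal control whose switching set is countable or null.

The examples use special initial states, and we make no claim that they persist under perturbation. The controls in Theorem~\ref{th2} are not bang--bang. We have not tried to minimize the dimensions, and we do not know the least dimension in which Corollary~\ref{cor} holds.

\appendix

\section{Proof of Lemma~\ref{l1}}\label{aA}

First, suppose that an edge is active at a time $t\in(0,1)$. By (C1), (C2) and the column sums of the matrices, $\one'\dot r_i(t)\ne0$ for each register $i$ on that edge. The function $\one'r_i$ is nonnegative and $C^1$, so it is positive at $t$. Thus
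\begin{equation}\label{act}
\text{every register on an active edge is nonempty.}
\end{equation}
Together with the boundary conditions, this shows that $\nu=0$ whenever $\mu=0$.

Second, suppose that two registers are nonempty at some time. Let $(s_0,s_1)$ be the largest interval around that time on which both are nonempty. By (C3), only an edge joining these two registers can be active on $(s_0,s_1)$, and the network has at most one such edge. One of the two registers is empty at $s_0$. Hence such an edge $ij$ exists and is active somewhere in the interval. The other four registers are constant on the interval, so they are empty by (C3). Since $r_i$ is nonincreasing and $r_j$ is nondecreasing, we obtain
\[
r_j(s_0)=0,\qquad r_i(s_1)=0,\qquad r_j(s_1)=M_{ij}r_i(s_0).
\]
We call $(s_0,s_1)$ a \emph{transfer}. Distinct transfers are disjoint, and $\mu$ is constant on each. All coordinates of $\nu$ are at most one, so a transfer lasts at least $\mu/5$. A compact subinterval of an excursion therefore meets only finitely many transfers.

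Third, consider a component of the part of an excursion that lies outside the transfers. Exactly one register is nonempty there, and by continuity it is always the same one. By \eqref{act}, no inner edge is active. The content of this register is therefore constant, except that $r_1$ may increase and $r_6$ may decrease.

An excursion thus follows a directed walk in the network. Its mass tends to zero at both ends, so the walk visits registers 1 and 6. No inner edge enters register 1 or leaves register 6. Hence the walk is finite and consists of the edge $12$, some number $k\ge0$ of the cycles $2\to3\to5\to2$ and $2\to4\to5\to2$, and the edge $26$.

Let $t_1$ be the start of the first transfer and $t_2$ the end of the last. At these two times the inner rates vanish by \eqref{act}. The outer rates vanish by continuity, since they are zero during transfers. The first transfer puts $\bar\mu\beta(\frac12,\delta^2)$ into register 2. By \eqref{maps}, its content after $k$ cycles is $\bar\mu\beta(c,\eta_k)$ with $c\in\mathcal D_k$. The last transfer removes this content, which proves the lemma. \hfill$\square$

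\section{Proof of Lemma~\ref{l2}}\label{aB}

The set $\mathcal Z$ contains zero and is compact in the uniform norm by the Arzel\`a--Ascoli theorem. Hence the maximum is attained. Fix a maximizer, and write $G_I$ for the integral in \eqref{gain} taken over an interval $I$.

\emph{Proof of 1.} Suppose that $\mu=0$ on an open interval. Choose $k$ and $c\in\mathcal D_k$ with $c$ in this interval. Then choose $h\in(0,\eta_k/9)$ so that $[c,c+h]$ also lies in it. By \eqref{maps}, some walk with $k$ cycles produces $\beta(c,\eta_k)$.

On consecutive subintervals of $(c,c+h)$, load a mass $\bar\mu$ into register 1, make the transfers of this walk, and unload register 6. In each step, take the rate to be the vector being moved times a smooth nonnegative compactly supported function of integral one. For small $\bar\mu>0$, all coordinates of the rates are 1-Lipschitz. By \eqref{gb}, inserting this motion increases the gain by at least $\bar\mu(\eta_k-4h)-5\bar\mu h>0$. This contradicts maximality.

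\emph{Proof of 2.} By Lemma~\ref{l1}, $(r,\nu)$ vanishes at the ends of each excursion $I$. We may therefore multiply $(r,\nu)$ on $I$ by any $\lambda\ge0$ that respects the Lipschitz bound. If $G_I\le0$, then $\lambda=0$ gives a maximizer that violates property 1. Hence $G_I>0$. No $\lambda>1$ can then be admissible, which proves property 2.

\emph{Proof of 3.} Use the notation of Lemma~\ref{l1}, and write $\eta=\eta_k$. The intervals $(t_0,t_1)$ and $(t_2,t_3)$ contribute negatively to the gain. By \eqref{gb} and the Lipschitz bound on $g$,
\begin{equation}\label{mid}
0<G_{(t_1,t_2)}\le\bar\mu\big[\eta-(t_1-c)^2+4(t_2-t_1)-5(t_2-t_1)\big].
\end{equation}
Therefore $|t_1-c|<\sqrt\eta$ and $t_2-t_1<\eta$.

Next we bound the loading time. Fix $s\in(t_0,t_1)$. On $[t_0,t_1]$, replace $\nu_{\rm in}$ by the 1-Lipschitz function $\min\{\nu_{\rm in},(t-s)^+\}$. The rate is reduced by
\[
d(t)=\big(\nu_{\rm in}(t)-(t-s)^+\big)^+ ,
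\]
which is nonincreasing on $[s,t_1]$. The loaded mass is reduced by $\bar d=\int_{t_0}^{t_1}d(t)\,dt$, and $0<\mu(s)\le\bar d\le\bar\mu$. On $[t_1,t_3]$, multiply $(r,\nu)$ by $1-\bar d/\bar\mu$. The resulting motion belongs to $\mathcal Z$.

By \eqref{mid}, $G_{(t_1,t_3)}\le\bar\mu\eta$, so the gain on $(t_1,t_3)$ falls by at most $\bar d\eta$. The gain on $(t_0,t_1)$ rises by
\[
5\int_{t_0}^{t_1}(t_1-t)\,d(t)\,dt\ \ge\ \frac52(t_1-s)\,\bar d .
\]
Here we used $t_1-t\ge t_1-s$ on $[t_0,s]$ and Chebyshev's integral inequality for two nonincreasing functions on $[s,t_1]$. Maximality gives $t_1-s\le2\eta/5$. Letting $s\downarrow t_0$, we get $t_1-t_0\le2\eta/5$.

For the unloading time, fix $s\in(t_2,t_3)$, replace $\nu_{\rm out}$ by $\min\{\nu_{\rm out},(s-t)^+\}$, and scale the motion on $[t_0,t_2]$. The same computation, with time reversed, gives $t_3-t_2\le2\eta/5$. Since $\eta\le\sqrt\eta$, the whole excursion lies within distance $\frac{12}5\sqrt\eta$ of $c$, and hence in $W$. \hfill$\square$

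\section{Proof of Theorem~\ref{th1}}\label{aC}

Choose a rational $\delta\in(0,\varepsilon/12)$. We first define the system. Write $g(t)=g_0+(1-t)g_1+\frac12(1-t)^2g_2$ with constant vectors $g_i$. The state is $x=(r,\nu,z_0,z_1,z_2)\in\RR^{58}$. It obeys \eqref{net} and
\[
\dot\nu=\hat u,\qquad \dot z_2=g_2'\nu_{26},\qquad \dot z_1=z_2+g_1'\nu_{26},\qquad \dot z_0=z_1+g_0'\nu_{26}-5\mu,
\]
where $\hat u\in[-1,1]^{33}$. At $t=0$, set $z_0=-G^*$ and all other coordinates to zero. Then $z_0(1)=G(r,\nu)-G^*$.

Next we define the cost. List as $(\phi_k,\chi_k)$ the following pairs of linear functions of $x$:
\begin{enumerate}
\item each coordinate of $(r,\nu)$, paired with the zero function;
\item $(\one'\nu_e,\one'\nu_{\tilde e})$ for any two distinct edges $e$ and $\tilde e$;
\item $(\one'\nu_e,\one'r_i)$ whenever register $i$ is not on the edge $e$.
\end{enumerate}
Conditions (C1)--(C3) hold exactly when $\phi_k\ge0$, $\chi_k\ge0$ and $\phi_k\chi_k=0$ for all $k$. On $\mathcal Z$ we have $\mu\le1$ and $\one'\nu_e\le5$, so all these functions take values in $[0,5]$.

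For each $k$, introduce two more controls $v_k,w_k\in[0,5]$, which do not enter the dynamics. With $u=(\hat u,v,w)$, set
\begin{equation}\label{cost1}
J=\int_0^1\sum_k\big[(\phi_k-v_k)^2+(\chi_k-w_k)^2+2v_kw_k\big]dt+|r(1)|^2+|\nu(1)|^2+z_0(1)^2 .
\end{equation}
Each bracket equals
\[
(\phi_k^2+\chi_k^2)-2(v_k\phi_k+w_k\chi_k)+(v_k+w_k)^2 .
\]
Thus \eqref{cost1} has the form \eqref{cost}, with rational matrices and $Q,R,H\ge0$.

Fix $k$, and let $\bar u$ be the vector with $v_k=1$, $w_k=-1$ and all other entries zero. Then $R\bar u=0$ and $B\bar u=0$, while $\bar u'Sx=\chi_k-\phi_k$ is not identically zero. This proves \eqref{irr} for every $P$.

All terms in \eqref{cost1} are nonnegative on admissible controls. Since the state is continuous, $J=0$ holds exactly when $(r,\nu)\in\mathcal Z$, $G(r,\nu)=G^*$, and $v_k=\phi_k$, $w_k=\chi_k$ almost everywhere. By Lemma~\ref{l2}, such controls exist. The optimal cost is therefore zero, and every optimal control comes from a maximizer of $G$.

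Finally, the compact set $[0,1]\setminus W$ is nowhere dense and has measure at least $1-12\delta$. By the Cantor--Bendixson theorem, removing countably many points leaves a Cantor set $K$ of the same measure. Take any optimal control, any $t\in K$, and another point $s\in K$ arbitrarily close to $t$. By Lemma~\ref{l2}, $\mu$ vanishes at $s$ and $t$ but not everywhere between them. So a whole excursion lies between $s$ and $t$. On that excursion, some coordinate of $\hat u=\dot\nu$ has $L^\infty$ norm one and integral zero. Its essential supremum and infimum differ by at least one. Hence $\osc(u,t)\ge1$. \hfill$\square$

\section{Proof of Lemma~\ref{l3}}\label{aD}

Let $I=(s_0,s_1)$ be a component of $\{t:(y,\dot y)\ne0\}$. Then $y=\dot y=0$ at $s_0$ and $s_1$, and $y$ does not vanish identically on any subinterval of $I$. At each time, the hypothesis provides a parameter $p\in\Pi_\theta$ satisfying \eqref{jets}. We first show that one parameter serves for all of $I$.

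Let $\mathcal L$ be the 21-dimensional complex space of differential operators of order at most two whose coefficients are polynomials of degree at most six. For $0\le k\le27$, put
\[
\mathcal N_k(t)=\{L\in\mathcal L:(D^iLy)(t)=0\text{ for }0\le i<k\}.
\]
These spaces decrease with $k$. Each is the kernel of a matrix that is continuous in $t$, and is $C^1$ if $k\le26$. In particular, their dimensions are upper semicontinuous. For every $t$, the space $\mathcal N_{27}(t)$ contains some $L_p$ with $p\in\Pi_\theta$.

We use the following form of the classical Wronskian argument.
\begin{quote}
(W) Suppose that $k\le26$, and that on an open interval $\mathcal N_k(t)=\mathcal N_{k+1}(t)$ has constant dimension. Then this space is independent of $t$, and its elements annihilate $y$ on that interval.
\end{quote}
To see this, let $e_i(t)$ be the functional $L\mapsto(D^iLy)(t)$, so that $\dot e_i=e_{i+1}$. Locally, $\mathcal N_k(t)$ has a $C^1$ basis. For a basis element $L(t)$, differentiating $e_i(t)L(t)=0$ gives $e_i\dot L=-e_{i+1}L=0$ for $i<k$. Thus $\dot L(t)\in\mathcal N_k(t)$, and the space is constant. It lies in $\mathcal N_1(t)$ for all $t$, which proves (W).

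\emph{Step 1: one equation holds on a subinterval.} Let $d=\min_{t\in I}\dim\mathcal N_{27}(t)$. The set where this minimum is attained is open. By upper semicontinuity, it contains an open interval on which all the $\dim\mathcal N_k$ are constant. Since $\dim\mathcal L=21$, we have $\mathcal N_k=\mathcal N_{k+1}$ there for some $k\le21$.

By (W), this is a fixed space $\mathcal N$ of operators that annihilate $y$. It therefore equals $\mathcal N_{27}(t)$ on that interval, has dimension $d$, and contains some $L_p$ with $p\in\Pi_\theta$. We fix this $p$. Its coordinate $w_0$ is nonzero, since otherwise \eqref{Lp} would give $\gamma^2y=0$ on an interval.

\emph{Step 2: the equation holds on all of $I$.} Let $I_1\subset I$ be the largest open interval that contains the one in Step~1 and on which $\mathcal N_{27}(t)=\mathcal N$. Then $L_py=0$ on $I_1$. Suppose that $I_1$ has an endpoint $s\in I$. On a one-sided neighbourhood $I_2\subset I_1$ of $s$, the function $y$ has the form \eqref{sol}.

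If $\rho(s)=0$, then $y=O(|t-s|^{\kappa-1})$ on $I_2$. This gives $y(s)=\dot y(s)=0$, contrary to $s\in I$. Hence $\rho(s)\ne0$. The expression \eqref{sol} is then meromorphic near $s$ and bounded on $I_2$. So it defines an analytic function $\hat y$ near $s$, whose derivatives at $s$ up to order 28 are those of $y$.

Let $L\in\mathcal N_{26}(s)$. With $E=\rho^\kappa/\sigma$ we have $\dot E/E=h/\gamma$, where $\deg\gamma\le3$ and $\deg h\le2$. For $i=0,1,2$, the function $\gamma^2E^{-1}D^i\hat y$ is therefore a combination of $T$ and $\dot T$ with polynomial coefficients of degree at most six. Hence
\[
\rho^{-\kappa}\sigma\gamma^2\,L\hat y=\alpha_0T+\alpha_1\dot T,\qquad \deg\alpha_0,\ \deg\alpha_1\le12 .
\]
The right side solves the constant-coefficient equation $(D^2+\omega^2)^{13}v=0$, which has order 26. The left side has a zero of order at least 26 at $s$. So both sides vanish identically. It follows that $Ly=0$ on $I_2$, and thus $L\in\mathcal N$.

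We have shown that $\dim\mathcal N_{26}(s)\le d$. For $t$ near $s$, this gives
\[
d\le\dim\mathcal N_{27}(t)\le\dim\mathcal N_{26}(t)\le d .
\]
By (W), $\mathcal N_{27}(t)$ is constant on a full neighbourhood of $s$. This contradicts the choice of $I_1$. Hence $L_py=0$ on $I$.

\emph{Step 3: the parameters are those of an allowed pair.} The argument at the start of Step~2 shows that $\rho$ has no zero in $I$. If $\sigma$ has a zero in $I$, then \eqref{sol} holds on each side of it. Boundedness of $y$ makes both functions $T$ vanish at this point, and continuity of $y$ makes their derivatives agree there. So \eqref{sol} holds on all of $I$ with a single $T\not\equiv0$. All zeros of $T$ are simple.

Since $y=\dot y=0$ at $s_0$ and $s_1$, the polynomial $\rho$ must vanish at both points. Thus $a$ and $b$ are finite, $\{a,b\}=\{s_0,s_1\}$, and \eqref{rel} holds. Near either endpoint $s_i$, the function $y$ equals $|t-s_i|^{\lambda}$ times a nonvanishing analytic function, where
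\[
\lambda=\kappa+\operatorname{ord}_{s_i}T-\operatorname{ord}_{s_i}\sigma .
\]
The number $\lambda$ is not an integer, so boundedness of $y^{(29)}$ requires $\lambda>29$. Therefore $T(s_0)=T(s_1)=0$.

This Dirichlet problem has a nonzero solution only if $\omega^2(s_1-s_0)^2=(\pi q)^2$ for an integer $q\ge1$. In particular, $\omega^2>0$. The first relation in \eqref{rel} now gives $a=s_0$, $b=s_1$ and $b-a=(\pi q)^{-2}$, and we may take $\omega=(\pi q)^3$. The second relation gives
\[
\frac{c-a}{b-a}=\theta-\frac{1+a}{(\pi q)^4}.
\]
The right side lies in $(0,1)$, because $\frac13<\theta<\frac12$ and $0\le a\le1$. Hence $c\in I$ and $T(c)=0$. The zeros of $T$ are spaced $(b-a)/q$ apart, so the left side equals $j/q$ for an integer $j$. This is \eqref{par}. Finally, $T$ is a multiple of $\sin\omega(t-c)$, so $y$ is a multiple of $\psi_{j,q}$ on $I$. \hfill$\square$

\section{Proof of Lemma~\ref{l4}}\label{aE}

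We first consider the sign of the integral. Let $\varphi(s)=(s(1-s))^\kappa$ on $[0,1]$ and $\varphi=0$ elsewhere. This function is $C^2$ with compact support, so its Fourier transform $\hat\varphi(\zeta)=\int\varphi(s)e^{-i\zeta s}ds$ is integrable. With $f=j/q$, a change of variable gives
\[
(b-a)^{-2\kappa}\int_0^1\psi_{j,q}\,dt=\int\varphi(s)\frac{\sin\pi q(s-f)}{s-f}\,ds=\frac12\int_{-\pi q}^{\pi q}\hat\varphi(\zeta)e^{i\zeta f}d\zeta .
\]
As $q\to\infty$, the last expression tends to $\pi\varphi(f)$ uniformly in $f$. So there is a $q^*$ such that the integral is positive whenever $q\ge q^*$ and $j/q\in[\frac13,\frac12]$.

Next we construct $\theta$ as a continued fraction $[0;d_1,d_2,\dots]$ with $d_1=2$. Its convergents $m_k/n_k$ lie in $[\frac13,\frac12]$ for $k\ge1$. We use two standard facts~\cite[Chapter~X]{HW}. The first is that
\begin{equation}\label{cf}
\frac1{(d_{k+1}+2)n_k^2}<(-1)^k\Big(\theta-\frac{m_k}{n_k}\Big)<\frac1{d_{k+1}n_k^2}.
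\end{equation}
The second is Legendre's theorem: if $|\theta-j/q|<1/(2q^2)$, then $j/q$ equals a convergent.

Let $o_i$ be the midpoint of $O_i$, and suppose that $d_1,\dots,d_{2i-1}$ have been chosen. By taking $d_{2i}$ large, we can make $q_i=n_{2i}$ as large as we wish. Put $j_i=m_{2i}$ and
\[
d_{2i+1}=\big\lfloor\pi^4q_i^2/(1+o_i)\big\rfloor .
\]
Let $a^{(i)},b^{(i)}$ be the endpoints that \eqref{par} assigns to $(j_i,q_i)$. Whatever the later digits are, \eqref{cf} gives
\[
\frac{\pi^4q_i^2}{d_{2i+1}+2}<1+a^{(i)}<\frac{\pi^4q_i^2}{d_{2i+1}} .
\]
Both bounds tend to $1+o_i$ as $q_i\to\infty$, and $b^{(i)}-a^{(i)}\to0$. We choose $d_{2i}$ so large that $q_i\ge q^*$ and $[a^{(i)},b^{(i)}]\subset O_i$. This defines $\theta$.

It remains to exclude other pairs. If $(j,q)$ is allowed, then
\[
1\le(\pi q)^4(\theta-j/q)\le2 .
\]
By Legendre's theorem, $j/q$ equals a convergent, and its index is even by \eqref{cf}. The index is not zero, since $\theta>\frac13>2/\pi^4$. Hence $(j,q)=(lj_i,lq_i)$ for some $i\ge1$ and some integer $l\ge1$. The middle term above is then $l^4(1+a^{(i)})$, which forces $l=1$. \hfill$\square$

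\section{Proof of Theorem~\ref{th2}}\label{aF}

We first define the matrices. On $\RR^{32}$, consider
\begin{equation}\label{chain}
\dot\theta=0,\qquad \dot\tau=1,\qquad \dot Y=y_0,\qquad \dot y_i=y_{i+1}\ \ (0\le i<28),\qquad \dot y_{28}=u,
\end{equation}
with $|u|\le1$ and the cost
\begin{equation}\label{cost2}
J=\int_0^1F(\theta,\tau,y_0,\dots,y_{28})\,dt+Y(1)^2+\sum_{i=0}^{28}y_i(1)^2 .
\end{equation}
Let $x$ be the vector of all monomials in these 32 variables, including the constant one, of degree at most $\max\{1,\max_i\deg F_i\}$. By \eqref{chain}, $x$ satisfies \eqref{bilin} with integer matrices $A$ and $N$. The functions $F_i$, $Y$ and $y_i$ are linear in $x$. By \eqref{F}, the cost \eqref{cost2} is thus that of Problem~2, with rational $Q,H\ge0$. None of these matrices depends on $K$.

Next we choose the initial state. Take a sequence $(k_i)$ in $K$ such that every tail of it is dense in $K$. Choose open intervals $O_i$ successively so that $\overline{O_i}$ lies in $(0,1)\setminus K$, is contained in $(k_i-1/i,k_i+1/i)$, and is disjoint from the earlier closures. This is possible because $K$ is nowhere dense and the earlier closures are at positive distance from $K$. Every neighbourhood of a point of $K$ then contains some $O_i$. Every point outside $K$ has a neighbourhood that meets only finitely many of them.

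Take $\theta$ from Lemma~\ref{l4}. Let $\psi_i$ be the positive multiple of $\psi_{j_i,q_i}$ for which $\max|\psi_i^{(29)}|=1$, and put
\[
u^*=\sum_i\psi_i^{(29)},\qquad \Gamma=\sum_i\int_0^1\psi_i\,dt .
\]
The supports are disjoint and $|\psi_i|\le1$. Hence $|u^*|\le1$, the first series converges in $L^1$, and $\Gamma$ is finite. Start \eqref{chain} at this $\theta$, with $\tau=0$, $Y=-\Gamma$ and all $y_i=0$. Let $x_0$ be the corresponding vector of monomials.

Under $u^*$, termwise integration gives $y_k=\sum_i\psi_i^{(k)}$ for $0\le k\le28$. At each time, $(y_0,\dots,y_{28})$ is therefore either zero or the vector of derivatives of one $\psi_i$ at an interior point of its support. In the second case, $\psi_i$ solves $L_p\psi_i=0$ near that point for the parameter $p\in\Pi_\theta$ given by \eqref{par}. So $F=0$ at all times. The terminal terms vanish as well. Thus $u^*$ has cost zero and is optimal.

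Conversely, let $u$ be any control of cost zero, and put $y=y_0$. Lemmas~\ref{l3} and~\ref{l4} give $y=\sum_i\lambda_i\psi_i$ with real constants $\lambda_i$. The bound $|u|\le1$ implies $|\lambda_i|\le1$. The terminal condition $Y(1)=0$ reads
\[
\sum_i(1-\lambda_i)\int_0^1\psi_i\,dt=0 .
\]
Every integral in this sum is positive, so all $\lambda_i=1$. Hence $u=u^*$ almost everywhere.

Near a point outside $K$, the control $u^*$ is a finite sum of continuous functions. Every neighbourhood of a point $t\in K$ contains some $O_i$. On $O_i$, the function $u^*$ is continuous and $|u^*|$ takes both of the values $0$ and $1$. Therefore $\osc(u^*,t)\ge1$. \hfill$\square$

\end{document}
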